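# Convergence to the Truth Under Uncertainty About Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Bayesian conditioning leads every prior to the truth if the content of a piece of evidence varies from world to world. We use the evidence interaction models of Bjorndahl and Özgün, with a Polish space of worlds and countably many Borel evidence states that leave a margin of error but become arbitrarily precise. No introspection or symmetry is assumed. Such models obey a dichotomy. Either every prior almost surely converges to the truth and merges with every prior that dominates it, or, for some prior and some order of delivering the evidence, the probability of an arbitrarily improbable hypothesis almost surely tends to 1. The second case occurs exactly when the model contains an explicit configuration defined without reference to probability. This extends Preiss's differentiation theorem beyond metric balls. We deduce that, in an iterated version of the clock example, uncertainty about the margins of error is harmless with one clock and destroys convergence with two. We also show that a Polish space of values has such a model with open evidence, in which every prior converges to the truth, if and only if it is countable-dimensional.

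## 1 Introduction

Someone who studies a clock with ever greater care expects to end up with accurate opinions about the time, whatever her opinions were at the start. Two classical theorems support this expectation. By Lévy's theorem [13], a Bayesian agent almost surely converges to the truth on each hypothesis that the accumulating data determine. By the theorem of Blackwell and Dubins [4], agents who agree about what has probability zero come to agree about all such hypotheses. In particular, nobody can "reason to a foregone conclusion" [11].

These theorems presuppose that the evidence available at each stage partitions the possible worlds. Evidence with a margin of error typically does not [22], and conditioning on non-partitional evidence can shift opinion in a predictable direction [6, 21]. In the models of Bjorndahl and Özgün [3], one evidence state has different contents at different worlds, and the logic of evidence entailment is only $\mathsf{KT}$. Their paper closes by pointing toward formal learning theory. Which of their models allow an agent to learn?

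We answer the Bayesian form of this question for models with countably many Borel evidence states on a Polish space. There is a single obstruction, which we call a *cascade*. Some prior can be led, with positive probability, toward certainty in a falsehood if and only if the model contains a cascade (Theorem 4). Suppose in addition that the evidence leaves a margin of error and becomes arbitrarily precise. Our main result (Theorem 9) is that convergence to the truth for all priors, merging of opinions, and the impossibility of foregone conclusions are then each equivalent to the absence of cascades.

The criterion can be applied. Iterating the clock model of [3] gives evidence under which all priors converge, and the same holds for two clocks with known margins of error. Two clocks with uncertain margins admit a foregone conclusion (Example 3). Moreover, if the evidence consists of open sets, a model in which all priors converge exists precisely when the Polish space of values is countable-dimensional (Theorem 12). So none exists for an infinite sequence of real magnitudes.

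The closest earlier work concerns the differentiation of measures. For a fixed measure there are classical criteria in terms of measure-theoretic covering properties [10]. For all measures at once, Preiss [19] showed that the balls of a complete separable metric space differentiate integrals exactly when the metric is "$\sigma$-finite dimensional". Assouad and Quentin de Gromard [2] proved sufficiency in detail, also for more general symmetric distances, and Pestov [17] recently completed the link with nearest neighbor learning; see also [20]. Our setting differs in two ways. Without symmetry, the subcovers of bounded overlap used in the metric theory need not exist. Without continuity, the analogue of Preiss's condition is no longer necessary (Example 2). We meet the first difficulty with a weighted covering lemma, and the second by extracting the obstruction from the failing measure itself.

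Section 2 fixes notation. Section 3 relates the models to familiar ones and bounds the probability of misleading evidence. Section 4 introduces cascades. Section 5 proves the dichotomy and its consequences, and Section 6 lists open questions.

## 2 Semantic Preliminaries

We recall the structures of [3], omitting the valuation. An **evidence interaction model** consists of a nonempty set $X$ of worlds, a meet-semilattice $(\mathcal E,\oplus)$ of evidence states, and maps $I_e:X\to 2^X$ such that
$$I_{e\oplus e'}(x)=I_e(x)\cap I_{e'}(x)\qquad\text{and}\qquad y\in I_e(x)\Rightarrow y\in I_e(y).$$
The **interpretation** $I_e(x)$ is the content of $e$ at $x$. We put $U_e=\{x: x\in I_e(x)\}$ and $\mathcal E_x=\{e:x\in U_e\}$, and call $(x,e)$ a **scenario** if $x\in U_e$. We write $e'\le e$ for $e'\oplus e=e'$, which implies $I_{e'}(x)\subseteq I_e(x)$.

A **Borel model** is such a model in which $X$ is Polish, $\mathcal E$ is countable, each relation $\{(x,y):y\in I_e(x)\}$ is Borel, and each $\mathcal E_x$ is nonempty. All measures below are Borel, and a **prior** is a probability measure on $X$. We use two standard facts [12, §§13, 17]. Finite measures on Polish spaces are inner regular with respect to compact sets. A Polish topology can be refined to another, with the same Borel sets, in which countably many given Borel sets are clopen.

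A **stream** for $x$ is a sequence $e_1\ge e_2\ge\cdots$ in $\mathcal E_x$ that eventually lies below each member of $\mathcal E_x$. A **protocol** $\sigma$ is a sequence of Borel maps $\sigma_n:X\to\mathcal E$ such that $(\sigma_n(x))_n$ is a stream for $x$, for every $x$. When $\sigma$ is understood we write
$$J_n(x)=I_{\sigma_n(x)}(x).$$
Fix an enumeration of $\mathcal E$. One protocol, denoted $\tau$, is given by letting $\tau_n(x)$ be the meet of the first $n$ members of $\mathcal E_x$, or of all of them if there are fewer.

A model is **sequential** if $\mathcal E$ is a chain $e_1>e_2>\cdots$ and every $U_{e_n}$ is $X$. It then has the **uniform protocol** $\sigma_n\equiv e_n$.

## 3 Evidence Models for Probability

Given a prior $\pi$, the **evidential probability** of a Borel set $A$ in the scenario $(x,e)$ is $\pi(A\mid I_e(x))$, defined when $\pi(I_e(x))>0$. This is Williamson's notion [22]. It measures what the evidence actually supports, and so is the graded counterpart of the entailment modality of [3].

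A **fork** of size $k$ with **hub** $y$ is a list of scenarios $(x_1,e_1),\dots,(x_k,e_k)$ such that
$$y\in I_{e_i}(x_i)\ \text{ for all } i,\qquad x_j\notin I_{e_i}(x_i)\ \text{ for all } i\ne j.$$
We call the $x_i$ the worlds of the fork. In each of them the evidence excludes the others but leaves the hub open. Thus a hub of prior probability $k^{-1/2}$ can look nearly certain at $k$ equiprobable worlds that share the remaining probability. The **width** of a model is the supremum of the sizes of its forks.

**Observation 1.** A refining sequence of partitions gives a sequential model, where $I_{e_n}(x)$ is the cell of $x$ in the $n$th partition. Any two cells are nested or disjoint, so the width is 1. ∎

**Observation 2.** A complete separable metric space gives a Borel model whose evidence states are the positive rationals, with $\oplus=\min$ and $I_r(x)$ the open ball of radius $r$ about $x$. Its forks are the *Besicovitch families* of geometric measure theory [20]. ∎

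**Observation 3.** An agent may condition only on what she knows, which in [3] is $U_e$. This is evidential probability in the model with constant interpretations $I'_e(x)=U_e$. Hence our framework covers this policy too, and with it subset space models whose ranges form a countable Borel family closed under intersection. ∎

**Example 1.** In [3, Example 2], a world that coheres with the observation of a clock is a pair $(c,\mu)\in(0,30)\times(0,1)$. Here $c$ is the position of the hand, and one look shrinks the range of possible positions by the unknown factor $\mu$. If each further look does the same, we obtain the sequential model
$$I_{e_n}(c,\mu)=\big(c-\mu^nc,\ c+\mu^n(30-c)\big)\times(0,1).$$
Its width is at most 2. Indeed, of any three positions, two lie weakly on the same side of the hub's position, and the interval of the farther one contains the nearer one. ∎

### 3.1 A Bound on Misleading Evidence

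Finite width does not provide subcovers of bounded overlap. Take a tournament, add a hub $y$ with interpretation $\{y\}$, and let the interpretation at a vertex consist of that vertex, its out-neighbors, and $y$. The width is 1. Yet covering all vertices may require arbitrarily many interpretations [8], and all of them contain $y$.

Weighted covers behave better. The weights below are an equilibrium of a directed version of the public goods game of [5]. The estimate is related to the fact that the fractional domination number of a digraph is at most twice its independence number (see [9]).

**Lemma 1.** *Let $x_i\in J_i\subseteq X$ for $1\le i\le N$. For $y\in X$, let $\alpha(y)$ be the largest size of a set $P$ of indices such that $y\in J_i$ for all $i\in P$, and $x_j\notin J_i$ for distinct $i,j\in P$. There are weights $w_i\ge0$ such that $g=\sum_iw_i1_{J_i}$ satisfies $g(x_j)\ge1$ for all $j$ and $g(y)\le2\alpha(y)$ for all $y$.*

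*Proof.* By Brouwer's fixed point theorem, some $w\in[0,1]^N$ satisfies
$$w_j=\max\Big(0,\ 1-\sum_{i\ne j}w_i1_{J_i}(x_j)\Big)\quad\text{for all } j.$$
Then $g(x_j)\ge1$, with equality when $w_j>0$.

Fix $y$ with $g(y)>0$, and let $S=\{i:y\in J_i,\ w_i>0\}$. Write $i\sim j$ if $x_j\in J_i$ or $x_i\in J_j$; in particular $i\sim i$. Summing over ordered pairs,
$$Q:=\sum_{i,j\in S,\ i\sim j}w_iw_j\ \le\ 2\sum_{j\in S}w_j\,g(x_j)=2g(y).$$
It remains to show that $Q\ge g(y)^2/\alpha(y)$, which is the Motzkin–Straus inequality [14]. If $i\sim j$ are distinct, then $Q$ is an affine function of the weight transferred from $i$ to $j$. So we can move all the weight of one to the other without increasing $Q$. Repeating this concentrates the total weight $g(y)$ on pairwise unrelated indices. There are at most $\alpha(y)$ of these, and Cauchy–Schwarz finishes the proof. ∎

For a map $J:X\to2^X$, a **$J$-fork** is a tuple $(x_1,\dots,x_k,y)$ with $y\in J(x_i)$ for all $i$ and $x_j\notin J(x_i)$ for $i\ne j$.

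**Lemma 2.** *Suppose the relation $y\in J(x)$ is Borel. Let $\pi$ be a prior, $\nu$ a finite measure, and $k\ge2$. Let $Z$ be a Borel set such that $x\in J(x)$ and $\nu(J(x))>\pi(J(x))$ for all $x\in Z$. If the set of $J$-forks in $Z^k\times X$ is $(\pi^k\times\nu)$-null, then $\pi(Z)\le2(k-1)\nu(X)$.*

*Proof.* Writing $Z$ as an increasing union, we may assume that $\nu(J(x))\ge\pi(J(x))+\eta$ on $Z$ for some $\eta>0$. We may also assume $\pi(Z)>0$.

Draw $x_1,\dots,x_N$ independently from $\pi(\cdot\mid Z)$, and let $p_i$ be the fraction of indices $j$ with $x_j\in J(x_i)$. For $N\ge2/\eta$, Hoeffding's inequality, applied conditionally on $x_i$, shows that $p_i>\pi(J(x_i)\mid Z)+\eta$ has probability at most $\exp(-(N-1)\eta^2/2)$. So for large $N$, with positive probability,
$$\pi(Z)\,p_i\le\nu(J(x_i))\quad\text{for all } i.$$
Put $J_i=J(x_i)$. By Fubini's theorem, almost every sample has $\alpha(y)\le k-1$ for $\nu$-almost all $y$. Fix a sample with both properties and apply Lemma 1:
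$$\pi(Z)\le\frac{\pi(Z)}N\sum_jg(x_j)=\sum_iw_i\,\pi(Z)p_i\le\int g\,d\nu\le2(k-1)\nu(X).\qquad∎$$

**Corollary 3.** *In a Borel model of finite width $n$, for every prior $\pi$, Borel set $A$ and $p\in(0,1)$,*
$$\pi\{x:\pi(A\mid I_e(x))>p\text{ for some }e\in\mathcal E_x\}\le 2n\,\pi(A)/p.$$

*Proof.* On the set in question, let $J(x)=I_e(x)$ for the first such $e$. Apply Lemma 2 with $k=n+1$ and $\nu=\pi(\cdot\cap A)/p$. ∎

For metric balls the constant can be lowered to $n$ [1], but in general $2n$ is optimal. Take $n$ disjoint circles and a hub $y$ with interpretation $\{y\}$. At a point of a circle, let the interpretation be $y$ together with the closed clockwise semicircle starting there. The width is $n$. If $y$ has prior probability $\varepsilon$ and the rest is spread uniformly, then $y$ has evidential probability at least $2n\varepsilon/(1+(2n-1)\varepsilon)$ everywhere.

## 4 Evidence Models for Inquiry

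A fork can mislead an agent once. To mislead her forever, we nest larger and larger forks.

Let $T_\ell=\prod_{i=1}^{\ell}\{1,\dots,4^i\}$ and $\Omega=\prod_{i\ge1}\{1,\dots,4^i\}$. We regard the members of the $T_\ell$ as the nodes of a tree with root $\emptyset$, and $\Omega$ as its compact space of branches. The node of a branch $b$ in $T_\ell$ is $b|\ell$.

A **cascade** consists of a continuous map $\xi:\Omega\to X$, a world $y_s$ for each node $s$, and an evidence state $e_t$ for each node $t\ne\emptyset$, such that:

- **(C1)** for each branch $b$, the sequence $(e_{b|\ell})_{\ell\ge1}$ is a stream for $\xi(b)$;
- **(C2)** for each node $s$, and each choice of a branch $b_t$ through every child $t$ of $s$, the scenarios $(\xi(b_t),e_t)$ form a fork with hub $y_s$.

Applying (C2) where two branches part, and recalling that streams decrease, we get
$$y_{b|(\ell-1)}\in I_{e_{b|\ell}}(\xi(b)),\qquad\quad \xi(b')\in I_{e_{b|\ell}}(\xi(b))\ \Rightarrow\ b'|\ell=b|\ell.\tag{$*$}$$
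In particular, $\xi$ is injective.

A cascade **follows** a protocol $\sigma$ if there are times $n_1<n_2<\cdots$ such that $\sigma_{n_\ell}(\xi(b))=e_{b|\ell}$ for all $b$ and $\ell$. Every cascade follows some protocol: use its streams on the compact set $\xi[\Omega]$, and $\tau$ elsewhere.

### 4.1 Cascades and False Certainty

**Theorem 4.** *Let $\sigma$ be a protocol for a Borel model. Some cascade follows $\sigma$ if and only if there are a prior $\pi$, a Borel set $A$ and times $n_1<n_2<\cdots$ such that*
$$\pi\{x\notin A:\pi(A\mid J_{n_\ell}(x))\to1\}>0.$$

We prove a lemma for each direction. The first places atoms at the hubs, adapting a construction of Preiss [18, 19]; see also [17].

**Lemma 5.** *Suppose a cascade follows $\sigma$ at times $n_\ell$, and let $0<\varepsilon<1$. There are a prior $\pi$ of full support and a countable set $S$ of atoms of $\pi$ such that $\pi(S)=\varepsilon$, the rest of $\pi$ is nonatomic and carried by $\xi[\Omega]$, and $\pi(S\mid J_{n_\ell}(x))\to1$ for all $x\in\xi[\Omega]$.*

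*Proof.* Let $\lambda$ be the image under $\xi$ of the uniform product measure on $\Omega$. It is nonatomic because $\xi$ is injective. Let $z_1,z_2,\dots$ be dense in $X$, let $S$ consist of these points and the hubs, and put
$$\kappa=\sum_{\ell\ge1}2^{-\ell-1}\Big(\delta_{z_\ell}+\frac1{|T_{\ell-1}|}\sum_{s\in T_{\ell-1}}\delta_{y_s}\Big),\qquad\pi=(1-\varepsilon)\lambda+\varepsilon\kappa.$$
Let $J=J_{n_\ell}(\xi(b))$. By $(*)$,
$$\pi(J\setminus S)\le\frac1{|T_\ell|},\qquad\pi(J\cap S)\ge\frac{\varepsilon2^{-\ell-1}}{|T_{\ell-1}|}=\frac{\varepsilon2^{\ell-1}}{|T_\ell|}.$$
So the odds on $S$ tend to infinity. ∎

In the other direction, a fork in a Borel model may be destroyed by any perturbation of its worlds. We therefore carry a positive-measure set of finite configurations through the whole construction, in the spirit of Mycielski's construction of perfect independent sets [15].

**Lemma 6.** *Let $\sigma$ be a protocol for a Borel model, $\pi$ a prior, $\nu$ a finite measure, and $\delta>0$. Suppose that for every $m$ there are infinitely many $n$ with*
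$$\pi\{x:\nu(J_n(x))>m\,\pi(J_n(x))\}\ge\delta.$$
*Then some cascade follows $\sigma$.*

*Proof.* A cascade that follows a subsequence of $\sigma$ follows $\sigma$. So we may assume there are Borel sets $B_n$ with $\pi(B_n)\ge\delta$ on which $\nu(J_n(x))>n\,\pi(J_n(x))$. This persists under further subsequences, so we may also assume that $1_{B_n}$ converges weakly in $L^2(\pi)$ to a Borel function $h$. Since $\int h\,d\pi\ge\delta$, there is $\gamma\in(0,1)$ such that $B=\{h>\gamma\}$ has positive measure.

*Claim 1. Let $D\subseteq B$ be Borel with $\pi(D)>0$, and let $k\ge2$. The following holds for all large $n$. Whenever $D'\subseteq D$ is Borel and $\pi(D\setminus D')\le\gamma\pi(D)/2$, the $J_n$-forks in $(D')^k\times X$ have positive $(\pi^k\times\nu)$-measure.*

For large $n$ we have $\pi(D\cap B_n)>\gamma\pi(D)$ by weak convergence, and also $2k\nu(X)/n<\gamma\pi(D)/2$. Then $\pi(D'\cap B_n)>2k\nu(X)/n$. The claim follows from Lemma 2, applied to $D'\cap B_n$ and $\nu/n$.

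A *transversal* of an $r$-tuple of forks is a point of $X^r$ obtained by choosing one world from each fork.

*Claim 2. Let $F\subseteq B^r$ be Borel with $\pi^r(F)>0$, and let $k\ge2$. For all large $n$, the $r$-tuples of $J_n$-forks of size $k$ whose transversals all lie in $F$ have positive $(\pi^k\times\nu)^r$-measure.*

Put $a=\gamma/(2k)$. By approximating $F$ with a finite disjoint union of Borel boxes, we find a box $D_1\times\dots\times D_r\subseteq B^r$ of positive measure in which the complement of $F$ has relative measure less than $a^r$. Let $n$ be large enough that Claim 1 holds for each $D_j$.

We show by induction on $j\le r$ that the conclusion holds, with $j$ in place of $r$, for every Borel $F'\subseteq D_1\times\dots\times D_j$ whose complement has relative measure less than $a^j$. For $j=0$ the product is a single point, which must belong to $F'$, so there is nothing to prove.

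For $j\ge1$, let $D'$ be the set of $x\in D_j$ such that the complement of the section $F'_x$ has relative measure less than $a^{j-1}/k$ in $D_1\times\dots\times D_{j-1}$. By Markov's inequality, $D_j\setminus D'$ has relative measure at most $ak=\gamma/2$. By Claim 1, the forks $(x_1,\dots,x_k,y)$ with worlds in $D'$ have positive measure. For each of them, the induction hypothesis applies to $\bigcap_iF'_{x_i}$. Fubini's theorem completes the induction and proves the claim.

*Construction.* Fix a compatible metric on $X$. We choose compact sets $F_\ell\subseteq B^{T_\ell}$ of positive product measure, together with times $n_\ell$, hubs $y_s$ and states $e_t$. For $\ell\ge1$, each coordinate projection of $F_\ell$ will have diameter at most $2^{-\ell}$, and each $(x_t)\in F_\ell$ will satisfy the following.

1. Selecting one child of each $s\in T_{\ell-1}$, in any way, yields a member of $F_{\ell-1}$.
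2. For each $s\in T_{\ell-1}$, the worlds at the children of $s$ form a $J_{n_\ell}$-fork with hub $y_s$.
3. $\sigma_{n_\ell}(x_t)=e_t$ for all $t\in T_\ell$.

Start with any compact $F_0\subseteq B$ of positive measure. Given $F_{\ell-1}$, apply Claim 2 to it with $k=4^\ell$, choosing $n_\ell$ larger than the earlier times. By Fubini's theorem we can fix the hubs so that the tuples satisfying 1 and 2 have positive measure. Split these tuples into countably many Borel pieces, on each of which the projections are small and each $\sigma_{n_\ell}(x_t)$ is constant. Let $F_\ell$ be a compact subset of positive measure of one piece.

Let $K_t$ be the projection of $F_\ell$ to the coordinate $t\in T_\ell$. By 1, these nonempty compact sets decrease along each branch. Define $\xi(b)$ to be the unique point of $\bigcap_\ell K_{b|\ell}$. Then $\xi$ is continuous.

Now choose any branch $b_t$ through each $t\in T_\ell$. For each $m>\ell$, take a tuple in $F_m$ and keep only its coordinates $b_t|m$. By repeated use of 1, the result lies in $F_\ell$. As $m\to\infty$, these points converge to $(\xi(b_t))_{t\in T_\ell}$, which therefore lies in $F_\ell$. So 2 and 3 give (C2). Condition 3 also gives (C1) and shows that the cascade follows $\sigma$. ∎

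*Proof of Theorem 4.* Given a cascade, apply Lemma 5 and take $A=S$. Conversely, let $\pi_0=\pi(\cdot\mid X\setminus A)$ and $\nu=\pi(\cdot\cap A)$. If $\pi(A\mid J_{n_\ell}(x))\to1$, then for every $m$ we eventually have $\nu(J_{n_\ell}(x))>m\,\pi_0(J_{n_\ell}(x))$. This happens on a set of positive $\pi_0$-measure, so Lemma 6 applies to $\pi_0$ and $\nu$. ∎

### 4.2 Recognizing Cascades

A **block fork** in $Z$ below $e$ consists of Borel sets $Z_1,\dots,Z_k\subseteq Z$, states $e_1,\dots,e_k\le e$ and a world $y$, such that every choice of $x_i\in Z_i$ makes $(x_i,e_i)_{i\le k}$ a fork with hub $y$. Given a $\sigma$-ideal of subsets of $X$, we call its members **small** and all other sets **large**.

**Lemma 7.** *Suppose a Borel model has a $\sigma$-ideal for which $X$ is large and, for every $e$, every large Borel $Z\subseteq U_e$ contains block forks below $e$ of every size with large blocks. Then the model contains a cascade.*

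*Proof.* We choose large Borel sets $Z_s$, starting with $Z_\emptyset=X$. Each is equipped with a complete separable metric $\rho_s$ whose topology refines the one inherited from $X$ and has the same Borel sets.

Let $s\in T_\ell$. Since small sets are closed under countable unions, there is a large Borel $Z'_s\subseteq Z_s$ on which $\tau_{\ell+1}$ is constant, and which has $\rho_u$-diameter at most $2^{-\ell}$ for each initial segment $u$ of $s$. Let $e$ be the meet of that constant value with $e_s$, omitting $e_s$ at the root. Then $Z'_s\subseteq U_e$. Take a block fork of size $4^{\ell+1}$ in $Z'_s$ below $e$ with large blocks. It defines $y_s$, as well as $Z_t$ and $e_t$ for the children $t$ of $s$.

Given a branch $b$, pick $x_\ell\in Z'_{b|\ell}$. For each node $u$ of $b$, a tail of this sequence is $\rho_u$-Cauchy in $Z_u$. Hence the sequence converges in $X$ to a point $\xi(b)$ that lies in every $Z_{b|\ell}$. The diameter bounds make $\xi$ continuous, and (C2) is immediate. Finally, the states $e_{b|\ell}$ decrease, belong to $\mathcal E_{\xi(b)}$, and satisfy $e_{b|\ell}\le\tau_\ell(\xi(b))$. This gives (C1). ∎

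Call $Z\subseteq X$ **narrow** if, for some $e$ with $Z\subseteq U_e$, the forks with worlds in $Z$ and states $\le e$ have bounded size. A model has **$\sigma$-finite width** if $X$ is a countable union of narrow sets. For metric balls this is Preiss's condition.

A fork is **robust** if it remains a fork, with the same states and hub, when its worlds vary independently in suitable open neighborhoods. A model is **stable** if every fork can be made robust by replacing its states $e_i$ with suitable $e_i'\le e_i$. The models of Observation 2 are stable, since we can shrink the radii slightly. Those of Observation 3 become stable when the topology is refined to make each $U_e$ clopen.

**Theorem 8.** *A Borel model of $\sigma$-finite width contains no cascade. For stable Borel models the converse holds.*

*Proof.* Let $X=\bigcup_jZ_j$, where $Z_j$ is narrow with witnessing state $e^j$ and bound $k_j$. Suppose there is a cascade. By (C1), the sets
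$$\Omega_{j,m}=\{b:\xi(b)\in Z_j,\ e_{b|m}\le e^j\}$$
cover $\Omega$. By Baire's theorem, one of them is dense among the branches through some node $s$. We may take $s$ to have length at least $m$ and more than $k_j$ children. Choosing a member of $\Omega_{j,m}$ through each child, we get from (C2) a fork that violates the bound $k_j$.

For the converse, suppose the model is stable and its width is not $\sigma$-finite. Call countable unions of narrow sets small, so that $X$ is large. Let $Z\subseteq U_e$ be large and Borel. Remove from $Z$ every basic open set that meets it in a small set. The remainder is large, hence not narrow, so it contains the worlds of forks of every size with states $\le e$. Make such a fork robust, with neighborhoods $O_i$. The sets $O_i\cap Z$ are large and form a block fork. Now apply Lemma 7. ∎

**Example 2.** Stability cannot be dropped. Let $X=2^{\mathbb N}$, and write $[x|n]$ for the set of sequences sharing their first $n$ digits with $x$. Via a pairing function, each $y\in X$ codes a sequence of members of $X$, its *columns*. Consider the sequential model
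$$I_{e_n}(x)=[x|2n]\ \cup\ \{y\in[x|n]:x\text{ is a column of }y\}.$$

Suppose there were a cascade. Since $\xi$ is injective, we could choose branches through two children of the root whose images $x,x'$ are not columns of $y_\emptyset$. If $e_n,e_m$ are the states at these children, then $y_\emptyset\in[x|2n]\cap[x'|2m]$. One of these two cylinders contains the other, contrary to (C2).

Nevertheless the width is not $\sigma$-finite. Any countable cover of $X$ has a member $Z$ that is nonmeager in every subcylinder of some cylinder. For each $x$, the worlds that are columns of $x$ or have $x$ as a column form a meager set. So for all large $n$ we can successively choose $2^n$ worlds in $Z$, none a column of another, with a common prefix of length $n$ and distinct prefixes of length $2n$. Some $y$ with that common prefix has all of them as columns. This gives a fork of size $2^n$ with state $e_n$, so $Z$ is not narrow. ∎

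## 5 Evidence Models for Measurement

Convergence to the truth requires evidence that bears on the question asked. In Example 1 the evidence bears on $c$, while $\mu$ affects its interpretation without being measured. We express this distinction by a continuous pseudometric $d$ on $X$, the distance between worlds in the measured respects. A set is **saturated** if, whenever it contains $x$, it contains every $y$ with $d(x,y)=0$. A **hypothesis** is a saturated Borel set. The hypotheses form a $\sigma$-algebra $\mathcal H$.

A **measurement model** is a Borel model with such a pseudometric, satisfying:

- **(M1)** each $I_e(x)$ is saturated;
- **(M2)** for each scenario $(x,e)$, the set $I_e(x)$ contains a $d$-ball about $x$;
- **(M3)** each $d$-ball about $x$ contains $I_e(x)$ for some $e\in\mathcal E_x$.

Condition (M2) is the margin of error principle of [3], and (M3) says that the evidence becomes arbitrarily precise. The models of Observation 2 and Examples 1 and 2 qualify, with $d$ the distance between positions in the case of the clock.

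For any prior, the union of all null open $d$-balls is null, by separability. So (M2) guarantees that at almost every world, evidential probability is defined in all scenarios.

A protocol **admits a foregone conclusion** if there are a prior $\pi$, a hypothesis $H$ with $\pi(H)<1$, and times $n_1<n_2<\cdots$ such that $\pi(H\mid J_{n_\ell}(x))\to1$ for $\pi$-almost every $x$.

### 5.1 Convergence or Foregone Conclusions

In (1)–(3) below, $I$ stands for $I_{e_n}(x)$. Convergence is required for $\pi$-almost every $x$, along every stream $(e_n)$ for $x$.

**Theorem 9.** *For a measurement model, the following are equivalent.*

1. *(Convergence to the truth.) For every prior $\pi$ and hypothesis $A$, $\ \pi(A\mid I)\to1_A(x)$.*
2. *(Accuracy of estimates.) For every prior $\pi$ and every $\pi$-integrable $\mathcal H$-measurable $f$,*
$$\frac1{\pi(I)}\int_I|f-f(x)|\,d\pi\to0.$$
3. *(Merging of opinions.) For all priors $\pi\ll\pi'$, $\ \sup_{A\in\mathcal H}|\pi(A\mid I)-\pi'(A\mid I)|\to0$.*
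4. *No protocol admits a foregone conclusion.*
5. *The model contains no cascade.*

*If these conditions fail, the foregone conclusion can be given any probability $\varepsilon\in(0,1)$ under a prior of full support.*

*The same holds for a single protocol $\sigma$, if (1)–(3) are read as convergence in $\pi$-probability with $I=J_n(x)$, and (4) and (5) are restricted to $\sigma$ and to the cascades that follow it.*

The next lemma supplies the key step. Under (M3), any persistent error can be amplified until Lemma 6 applies.

**Lemma 10.** *In a measurement model, let $\pi$ be a prior, $\nu$ a finite measure, and $C$ a hypothesis with $\nu(C)=0$.*

*(a) If no cascade follows $\sigma$, then $\nu(J_n(x))/\pi(J_n(x))\to0$ in $\pi$-measure on $C$.*

*(b) If there is no cascade, then for $\pi$-almost every $x\in C$ we have $\nu(I_{e_n}(x))/\pi(I_{e_n}(x))\to0$ along every stream for $x$.*

*Proof.* (a) Suppose not. After rescaling $\nu$, there is $\delta>0$ such that, for infinitely many $n$,
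$$\pi\{x\in C:\nu(J_n(x))>\pi(J_n(x))\}\ge3\delta.$$
Choose a compact $K\subseteq C$ with $\pi(C\setminus K)<\delta$. As $r\downarrow0$, the sets $N_r=\{y:d(y,K)<r\}$ decrease to the saturation of $K$, which lies in $C$. So there are $r_1>r_2>\cdots>0$ with $\nu(N_{r_m})\le2^{-m}$. Define the finite measure
$$\nu^*=\sum_{m\ge1}\nu(\cdot\cap N_{r_m}).$$
Fix $m$. By (M3), the Borel sets $G_n=\{x\in K:\nu(J_n(x)\setminus N_{r_m})=0\}$ increase to $K$. On $G_n$ we have $\nu^*(J_n(x))\ge m\,\nu(J_n(x))$. Hence, for infinitely many $n$, the inequality $\nu^*(J_n(x))>m\,\pi(J_n(x))$ holds on a set of measure at least $\delta$. Lemma 6 now yields a cascade following $\sigma$, a contradiction.

(b) Call $e\in\mathcal E_x$ *bad at $x$* if $\nu(I_e(x))>\pi(I_e(x))$. Let $B$ be the Borel set of those $x\in C$ for which each member of $\mathcal E_x$ has a bad state below it. For $x\in B$, let $\sigma_n(x)$ be the first bad state below $\tau_n(x)$ and below all earlier $\sigma_m(x)$. Outside $B$, use $\tau$. This defines a protocol, so (a) gives $\pi(B)=0$. Thus for almost every $x\in C$, the ratio is eventually at most 1 along every stream. Now apply this to $m\nu$ for each positive integer $m$. ∎

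*Proof of Theorem 9.* Each step works for both modes of convergence.

(5)⇒(2). For rational $\eta>0$ and an integer $i$, let $C=\{i\eta\le f<(i+1)\eta\}$. Let $\nu$ have density $\operatorname{dist}(f,[i\eta,(i+1)\eta])$ with respect to $\pi$. Then $\nu$ is finite and $\nu(C)=0$. For $x\in C$, the average in (2) is at most $\eta+\nu(I)/\pi(I)$. Apply Lemma 10 to these countably many pairs $(C,\nu)$.

(2)⇒(3). Let $f$ be the density of $\pi$ with respect to $\pi'$ on the $\sigma$-algebra $\mathcal H$, which contains $I$ by (M1). Put
$$\Delta=\frac1{\pi'(I)}\int_I|f-f(x)|\,d\pi',\qquad r=\frac{\pi(I)}{\pi'(I)}.$$
Then $|r-f(x)|\le\Delta$, and $|r\,\pi(A\mid I)-f(x)\,\pi'(A\mid I)|\le\Delta$ for all $A\in\mathcal H$. Therefore
$$f(x)\,|\pi(A\mid I)-\pi'(A\mid I)|\le2\Delta.$$
By (2), $\Delta\to0$ with respect to $\pi'$, and hence with respect to $\pi$. Finally, $f>0$ holds $\pi$-almost everywhere.

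(3)⇒(1). If $\pi(A)>0$, apply (3) to $\pi(\cdot\mid A)\ll\pi$. This gives $\pi(A\mid I)\to1$ on $A$. Argue in the same way for $X\setminus A$.

(1)⇒(4). The evidential probability of $H$ tends to 0 on $X\setminus H$, which has positive measure.

(4)⇒(5). Given a cascade following $\sigma$, take $\pi$ and $S$ from Lemma 5. Let $H$ be the saturation of $S$, a countable union of closed sets. By $(*)$ and (M1), distinct points of $\xi[\Omega]$ have positive $d$-distance. So $H\cap\xi[\Omega]$ is countable, and $\pi(H)=\varepsilon$.

On $\xi[\Omega]$, Lemma 5 gives $\pi(H\mid J_{n_\ell}(x))\to1$. For $x\in S$, the sets $J_n(x)$ decrease to the saturation of $\{x\}$, which has positive measure and lies in $H$. So the same limit holds there. Since $\pi(S\cup\xi[\Omega])=1$, this is a foregone conclusion of the stated kind. ∎

Call a measurement model **truth-conducive** if it satisfies (1)–(5). Theorems 8 and 9 give the following.

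**Corollary 11.** *Every measurement model of $\sigma$-finite width is truth-conducive. A stable measurement model is truth-conducive only if it has $\sigma$-finite width.*

For the cylinder partitions of $\mathbb N^{\mathbb N}$, this recovers the theorems of Lévy and of Blackwell and Dubins. For metric balls, it recovers Preiss's theorem for finite measures. Example 2 is a truth-conducive model that fails the width condition.

**Example 3.** The clock of Example 1 has width at most 2, so it is truth-conducive, however the prior correlates the position with the rate $\mu$. Now let the agent watch two clocks. Interpretations are products of those in Example 1, and $d$ is the larger of the two differences in position.

*Suppose the rates $\alpha,\beta$ are known*, so that $X=(0,30)^2$. We show that $[\delta,30-\delta]^2$ is narrow for each $\delta>0$. Take a fork with worlds in this square, and consider those of its scenarios $(x_i,e_{n_i})$ whose worlds lie in one closed quadrant about the hub. Let $u_i$ be the pair of coordinate distances from $x_i$ to the hub, and let $v_i=(\alpha^{n_i},\beta^{n_i})$. Then $u_i\le30v_i$, and $x_j\in I_{e_{n_i}}(x_i)$ whenever $u_j<u_i+\delta v_i$ in both coordinates.

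Choose an integer $L$ with $30\max(\alpha,\beta)^L<\delta$. Then $n_j\ge n_i+L$ is impossible, so the $n_i$ take at most $L$ values. Two worlds with the same value $n$ differ by at least $\delta\alpha^n$ in the first coordinate or $\delta\beta^n$ in the second. So the whole fork has size at most $4L(30/\delta+1)^2$, and the model is truth-conducive.

*Suppose instead that the rates are uncertain*, so that $X=((0,30)\times(0,1))^2$. In any nonempty open box, choose positions $c,c'$, rates $\alpha_1<\dots<\alpha_k$ for the first clock, and rates $\beta_1>\dots>\beta_k$ for the second. Let $x_i$ have rates $\alpha_i,\beta_i$ and positions
$$c\,(1+\alpha_i^n/2),\qquad c'\,(1+\beta_i^n/2).$$
For large $n$, these worlds lie in the box. Under $e_n$, the first interval of $x_i$ contains $c$, since its lower endpoint is $c(1+\alpha_i^n/2)(1-\alpha_i^n)<c$. Its upper endpoint is below $c+45\alpha_i^n$. For $j>i$ and large $n$, this is strictly less than the first position of $x_j$. Likewise, the second interval of $x_i$ contains $c'$ and excludes $x_j$ for $j<i$. All inequalities are strict, so for every large $n$ we have a robust fork with state $e_n$.

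Apply Lemma 7 with the meager sets as the small sets. A nonmeager Borel set is comeager in some open box, so these robust forks supply the required block forks. Each level of the tree is finite, so we can use the same $n$ throughout a level and increase it from one level to the next. The resulting cascade follows the uniform protocol.

Thus there are a prior of full support, a hypothesis about the two positions with probability $\varepsilon$, and a fixed subsequence of looks along which the evidential probability of that hypothesis almost surely tends to 1. No one selects the evidence here: the agent passes through the same evidence states at every world. ∎

### 5.2 Which Quantities Can Be Measured?

Two clocks can be measured well or badly. We now ask whether some quantities cannot be measured well at all. A measurement model is a **model of $Y$** if its metric quotient $X/d$ is homeomorphic to $Y$. It is **open** if every interpretation is $d$-open, as in the clock examples and in topological evidence models.

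A separable metrizable space is **countable-dimensional** if it is a countable union of zero-dimensional subspaces. Every $\mathbb R^n$ is countable-dimensional, while by a theorem of Hurewicz the Hilbert cube is not (see [7]). We use Nagata's theorem [16] that a countable-dimensional separable metrizable space has a base $O_1,O_2,\dots$ such that each point lies in $\partial O_i$ for only finitely many $i$.

**Theorem 12.** *A nonempty Polish space $Y$ has a truth-conducive open measurement model if and only if it is countable-dimensional. In particular, in every open measurement model of $[0,1]^{\mathbb N}$ or $\mathbb R^{\mathbb N}$, some protocol admits a foregone conclusion.*

*Proof.* Suppose $Y$ is countable-dimensional. Take Nagata's base, and let $X=Y$ with a compatible metric $d$. Define a sequential model by
$$I_{e_n}(x)=\bigcap_{i\le n}W_i(x),\qquad W_i(x)=\begin{cases}O_i&\text{if }x\in O_i,\\ Y\setminus\overline{O_i}&\text{if }x\notin\overline{O_i},\\ Y&\text{if }x\in\partial O_i.\end{cases}$$
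This is an open measurement model. For finite $S\subseteq\mathbb N$, let $Z_S$ consist of the points that lie in $\partial O_i$ exactly for $i\in S$. Suppose $x,x'\in Z_S$, $n\le m$, and $I_{e_n}(x)$ meets $I_{e_m}(x')$. Then $W_i(x)=W_i(x')$ for all $i\le n$, so $x'\in I_{e_n}(x)$. Hence each $Z_S$ is narrow. These countably many sets cover $X$, so Corollary 11 applies.

Conversely, consider an open measurement model of a space $Y$ that is not countable-dimensional. Call a set of worlds small if its image in $Y$ is countable-dimensional, so that $X$ is large. We verify the hypothesis of Lemma 7. Openness and closure now refer to $d$.

Fix a countable dense set $D\subseteq X$ and a countable base $\mathcal B$. For $e'\in\mathcal E$ and $O,O'\in\mathcal B$, let
$$A(e',O,O')=\{x\in U_{e'}\cap O: I_{e'}(x)\subseteq\overline{O'}\}.$$
This set is Borel, because an open set lies in $\overline{O'}$ exactly when it misses $D\setminus\overline{O'}$. Let $\mathcal A$ be the countable algebra generated by these sets and the sets $\{x:y\in I_{e'}(x)\}$ with $y\in D$.

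For a Borel set $P$, obtain $P^*$ by removing from $P$ each member of $\mathcal A$ that meets $P$ in a small set. Then $P\setminus P^*$ is small, and every member of $\mathcal A$ that meets $P^*$ meets it in a large set.

Let $Z\subseteq U_e$ be large and Borel. We construct large Borel sets $Z=P_0\supseteq P_1\supseteq\cdots$, states $e_i\le e$, and sets $Z_i=P_{i-1}^*\cap A(e_i,O_i,O_i')$ with $O_i,O'_i\in\mathcal B$. Writing $V_i$ for the open set $\bigcup_{x\in Z_i}I_{e_i}(x)$, we require
$$\overline{Z_i}\subseteq V_i,\qquad V_i\cap Z_j=\emptyset\ \ (j<i),\qquad P_i=\big(P_{i-1}\cap\overline{V_i\cap P_{i-1}}\big)\setminus V_i.$$
Thus $P_i$ is the boundary of $V_i\cap P_{i-1}$ relative to $P_{i-1}$.

Suppose we have reached $P=P_{i-1}$. The closed set $\Gamma=\bigcup_{j<i}\overline{Z_j}$ is disjoint from $P$. For a triple $(e',O,O')$ with $e'\le e$, let $V$ be the union of the sets $I_{e'}(x)$ over $x\in P^*\cap A(e',O,O')$. Call the triple *admissible* if $\overline O\subseteq V$ and $\overline{O'}\cap\Gamma=\emptyset$.

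Each $x\in P^*$ has arbitrarily small neighborhoods $V$ arising from admissible triples. To see this, choose $O'\ni x$ of small diameter with closure missing $\Gamma$. Next choose $e'\le e$ in $\mathcal E_x$ with $I_{e'}(x)\subseteq O'$, and then $O\ni x$ with $\overline O\subseteq I_{e'}(x)$. We get $\overline O\subseteq V\subseteq\overline{O'}$.

Suppose that for every admissible triple, the boundary of $V\cap P$ relative to $P$ were small. Removing these countably many boundaries from $P^*$ would leave a set with a base of relatively clopen sets, which is small. Then $P$ would be small, a contradiction. So some admissible triple has a large relative boundary, and we use it as $(e_i,O_i,O_i')$. This completes the recursion.

Since the $V_i$ are open, induction gives $P_k\subseteq\overline{V_1\cap\dots\cap V_k}$ for each $k$. As $P_k$ is nonempty, there is $y\in D\cap V_1\cap\dots\cap V_k$. For $i\le k$, the set
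$$Z_i'=\{x\in Z_i:y\in I_{e_i}(x)\}$$
is nonempty and is the intersection of $P_{i-1}^*$ with a member of $\mathcal A$. Hence it is large. Moreover, $V_i$ misses $Z_j$ for $j<i$ by construction, and for $j>i$ because $Z_j\subseteq P_i$. So the $Z_i'$ form a block fork in $Z$ below $e$ with hub $y$. By Lemma 7 and Theorem 9, the model is not truth-conducive. ∎

It follows that positive introspection of evidence is neither necessary nor sufficient for truth-conduciveness. The single clock lacks it [3] and is truth-conducive. On the other hand, applying the first construction of the proof to any countable base of the Hilbert cube gives a model in which $y\in I_e(x)$ implies $I_e(y)\subseteq I_e(x)$. By Theorem 12, that model is not truth-conducive.

## 6 Further Work

Our results concern guarantees that hold for all priors, as the classical theorems do. The priors of Lemma 5 combine atoms with a measure on a Cantor set, and a model containing a cascade may still serve many other priors well. One could look for a dichotomy relative to a class of priors, for instance those under which the unmeasured parameters are independent of the measured ones.

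The proof of Theorem 12 uses the openness of interpretations, and we do not know whether (M2) alone suffices. Finally, one could add operators for evidential probability and its limits to the language of [3] and ask for the logic of truth-conducive models.
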